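# PHASELESS SAMPLING OF COMPACTLY SUPPORTED FUNCTIONS WITH BAND-LIMITED WINDOWS ON LATTICES OF ARBITRARILY LOW DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda\subseteq\mathbb R^{2d}$ be a lattice whose projections onto the time and frequency coordinates are both dense in $\mathbb R^d$. We prove that, for every non-zero band-limited window, the spectrogram samples on $\Lambda$ distinguish all compactly supported $L^2$-functions up to a global phase. The same holds for band-limited signals and non-zero compactly supported windows. The assumption on $\Lambda$ holds for almost every lattice, is invariant under dilations, and is necessary for the two statements to hold together. In particular, uniqueness requires no lower bound on the sampling density. The result extends to Hilbert–Schmidt operators with compactly supported kernel and, under explicit bounds on support and bandwidth, to certain sublattices of arbitrarily large index in a rectangular grid. We also show that lattices with dense projections are exactly those along which the translates of every non-zero tensor product of two band-limited functions are complete in $C(K)$ for every compact set $K$. The proofs rest on a rank inequality for functions that are entire in complementary variables.

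**Keywords.** phase retrieval, short-time Fourier transform, lattice, aliasing, discrete translates, completeness

**AMS subject classifications.** 32A15, 41A30, 42C30, 94A12, 94A20

## 1. Introduction

This article concerns the role of density in two problems that were connected by Grohs, Liehr and Shafkulovska [12]:

- For which lattices are the translates of a given function complete on compact sets?
- For which lattices do the samples of a spectrogram determine a compactly supported signal?

For band-limited generators and windows, the answers in [12] come from Shannon's sampling theorem and therefore require the Nyquist density. We show that density can be replaced by a condition on the two coordinate projections of the lattice. This applies to all non-zero band-limited windows and to all non-zero band-limited generators of tensor product form.

### 1.1. Completeness of discrete translates

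For a continuous function $\varphi$ and a set $\Lambda$, put $\mathfrak T(\varphi,\Lambda)=\{\varphi(\cdot-\lambda):\lambda\in\Lambda\}$. For a compact set $A$, let $PW_A$ be the space of $L^2$-functions whose Fourier transform is supported in $A$. We call a function *band-limited* if it lies in one of these spaces.

If $0\ne\varphi\in PW_A$ and $\Lambda$ is a uniqueness set for $PW_A$, then $\mathfrak T(\varphi,\Lambda)$ is complete in $C(K)$ for every compact $K$ [12, Proposition 5.1]. A lattice with this property has density at least $|A|$, the Lebesgue measure of $A$. Gaussians behave differently: their translates along any lattice are complete in $C(K)$, see [12, Theorem 1.10] and Zalik's earlier work [20]. The proof in [12] uses a functional equation that characterizes Gaussians, and the authors remark that density-free results should hardly be expected for other windows.

### 1.2. Phaseless sampling of the short-time Fourier transform

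For $z=(x,\omega)\in\mathbb R^{2d}$, let $\pi(z)g(u)=e^{2\pi i\omega\cdot u}g(u-x)$. The short-time Fourier transform (STFT) of $f$ with window $g$ is $V_gf(z)=\langle f,\pi(z)g\rangle$, and $|V_gf|^2$ is the spectrogram. We say that $(g,\Lambda)$ *does phase retrieval on* $X\subseteq L^2(\mathbb R^d)$ if, for all $f_1,f_2\in X$,
$$
|V_gf_1|=|V_gf_2|\ \text{ on }\Lambda\quad\Longrightarrow\quad f_1=\tau f_2\ \text{ for some }\tau\in\mathbb C,\ |\tau|=1 .
$$

No window and no lattice do phase retrieval on $L^2(\mathbb R)$ [10]. Uniqueness on the whole space can be restored with several windows [11, 19]. For a polynomial times a Gaussian, it can also be restored with separated sets that are not lattices [6].

To keep a single window and a lattice, one has to restrict the signals. Compactly supported and band-limited signals were studied in [2, 9, 12]. The result closest to ours is the following.

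**Theorem 1.1** ([12, Theorem 1.8]). *Let $K,K'\subseteq\mathbb R^d$ be compact and $0\neq g\in PW_{K'}$. If $(K'-K')\times(K-K)$ lies in a fundamental domain of the reciprocal lattice $\Lambda^*$, then $(g,\Lambda)$ does phase retrieval on $L^2(K)$.*

The hypothesis says that the spectrogram is sampled without aliasing. It forces the density of $\Lambda$ to be at least $|K'-K'|\,|K-K|$, so the lattice must be refined as the support or the bandwidth grows. Experiments in ptychography indicate that coarse sampling in frequency can be compensated by fine sampling in time [7].

### 1.3. Objectives of this paper

We have three aims:

- to prove uniqueness in the presence of arbitrarily strong aliasing, with no smoothness or genericity assumption on the signal or on the Fourier transform of the window;
- to find lattices that work for all supports and all bandwidths at once;
- to obtain density-free completeness theorems for band-limited generators.

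Our results concern uniqueness only. Phase retrieval in infinite dimensions is never uniformly stable [5], and we prove no stability estimate.

### 1.4. Main results

Let $p_1,p_2$ be the coordinate projections of $\mathbb R^m\times\mathbb R^n$. A lattice $\Lambda\subseteq\mathbb R^m\times\mathbb R^n$ has *dense projections* if $p_1\Lambda$ is dense in $\mathbb R^m$ and $p_2\Lambda$ is dense in $\mathbb R^n$. For $R\geq 0$, put
$$
\Lambda_R=\{\lambda\in\Lambda:\ \|p_1\lambda\|_\infty>R\ \text{ and }\ \|p_2\lambda\|_\infty>R\}.
$$
In the time-frequency plane we take $m=n=d$.

#### 1.4.1. Lattices with dense projections

Let $L^2_c(\mathbb R^d)$ denote the compactly supported $L^2$-functions, and $PW(\mathbb R^d)$ the band-limited ones.

**Theorem 1.2.** *Let $\Lambda\subseteq\mathbb R^{2d}$ be a lattice with dense projections. Then:*

i) *for every non-zero $g\in PW(\mathbb R^d)$, the pair $(g,\Lambda)$ does phase retrieval on $L^2_c(\mathbb R^d)$;*

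ii) *for every non-zero $g\in L^2_c(\mathbb R^d)$, the pair $(g,\Lambda)$ does phase retrieval on $PW(\mathbb R^d)$.*

*Both statements remain true with $\Lambda_R$ in place of $\Lambda$, for any $R\ge0$. Conversely, a lattice that satisfies both i) and ii) has dense projections.*

Almost every lattice has dense projections. An explicit example is
$$
\{r(j+\sqrt2\,k,\ j-\sqrt2\,k):\ j,k\in\mathbb Z^d\},
$$
where $r>0$ may be as large as we like. Part i) covers the Airy disk and every other probe formed by a bounded aperture, whatever its aberrations. Part ii) covers the rectangular, Hann and B-spline windows.

The lattice depends neither on the window nor on the signal. For comparison, the support-independent sampling set in [12, Theorem 1.12] is not separated, and that theorem concerns Gaussian windows and signals in $L^4$.

#### 1.4.2. Marginal sampling rates and mixed states

For a general lattice, define the *marginal sampling rates*
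$$
h_1=\inf\{\|s\|_\infty:(s,0)\in\Lambda^*,\ s\ne0\},\qquad
h_2=\inf\{\|t\|_\infty:(0,t)\in\Lambda^*,\ t\ne0\},
$$
with $\inf\emptyset=\infty$. The number $h_j$ depends only on $p_j\Lambda$. It is infinite exactly when $p_j\Lambda$ is dense, and it equals $1/\alpha$ when $p_j\Lambda$ is the cubic grid of step $\alpha$. We write $\Delta(K)$ for the $\ell^\infty$-diameter of $K$, and $x_+=\max(x,0)$.

**Theorem 1.3.** *Let $K,K'\subseteq\mathbb R^d$ be compact, let $0\ne g\in PW_{K'}$, and let $\Lambda\subseteq\mathbb R^{2d}$ be a lattice with*
$$
\Big(1-\frac{2\Delta(K')}{h_1}\Big)_+^d+\Big(1-\frac{2\Delta(K)}{h_2}\Big)_+^d>1. \tag{1}
$$
*If an integral operator $H$ with kernel in $L^2(K\times K)$ satisfies $\langle H\pi(\lambda)g,\pi(\lambda)g\rangle=0$ for all $\lambda\in\Lambda$, then $H=0$. In particular, $(g,\Lambda)$ does phase retrieval on $L^2(K)$.*

Thus the samples determine mixed states of any rank. Equivalently, the compressions to $L^2(K)$ of the rank-one operators $\pi(\lambda)g\otimes\pi(\lambda)g$ span a dense subspace of the Hilbert–Schmidt class. Without the compression, no window and no lattice have this property [18, Section 7].

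Condition (1) also covers lattices with rational coordinates.

**Corollary 1.4.** *Let $K,K',g$ be as in Theorem 1.3, and let $\alpha,\beta>0$ satisfy $\alpha\Delta(K')+\beta\Delta(K)<\frac1{2d}$. Then $(g,\Lambda)$ does phase retrieval on $L^2(K)$ for every lattice $\Lambda$ with $p_1\Lambda=\alpha\mathbb Z^d$ and $p_2\Lambda=\beta\mathbb Z^d$.*

For example, one may take $\Lambda=\{(\alpha j,\beta k):j,k\in\mathbb Z^d,\ j-k\in N\mathbb Z^d\}$ with any $N\in\mathbb N$. This retains only one point out of $N^d$ in the grid.

#### 1.4.3. Band-limited generators

**Theorem 1.5.** *For a lattice $\Lambda\subseteq\mathbb R^m\times\mathbb R^n$ the following are equivalent:*

i) *$\Lambda$ has dense projections;*

ii) *$\mathfrak T(\varphi_1\otimes\varphi_2,\Lambda)$ is complete in $C(K)$ for all non-zero $\varphi_1\in PW(\mathbb R^m)$, $\varphi_2\in PW(\mathbb R^n)$ and all compact $K\subseteq\mathbb R^{m+n}$.*

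For planar lattices with discrete projections we determine the admissible bandwidths exactly.

**Theorem 1.6.** *Let $\Lambda\subseteq\mathbb R^2$ be a lattice with $p_1\Lambda=\alpha\mathbb Z$ and $p_2\Lambda=\beta\mathbb Z$, where $\alpha,\beta>0$, and let $N$ be its index in $\alpha\mathbb Z\times\beta\mathbb Z$. Let $A,B$ be compact intervals of positive length. Then $\mathfrak T(\varphi_1\otimes\varphi_2,\Lambda)$ is complete in $C(K)$ for all non-zero $\varphi_1\in PW_A$, $\varphi_2\in PW_B$ and all compact $K\subseteq\mathbb R^2$ if and only if*
$$
\lceil N\alpha|A|\rceil+\lceil N\beta|B|\rceil\le N+1. \tag{2}
$$

#### 1.4.4. A rank inequality

In each of these problems, the sampled function has a Fourier transform $a(s,t)b(s,t)$. The factor $a$ is compactly supported in $s$ and entire in $t$, and the factor $b$ is compactly supported in $t$ and entire in $s$. If the samples vanish, then on a large box we get a finite relation $\sum_\gamma a_\gamma b_\gamma=0$ between translates of the factors.

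When the projections are dense, the supports of the $a_\gamma$ begin at different places, so the family $(a_\gamma)$ has nearly full rank. The same is true of $(b_\gamma)$. If $a$ depended only on $s$ and $b$ only on $t$, this would contradict Sylvester's rank inequality. Our main tool, Theorem 3.6, is a version of that inequality in which each factor may also depend holomorphically on the other variable.

Several ingredients have predecessors. Ordering translates by the edges of their supports is familiar from [14]. Propagating the smallness of determinants along a holomorphic parameter is inspired by the work of Gonchar and Sadullaev on rapid rational approximation [8, 17]. Lattices with dense projections underlie the universal sampling sets of Matei and Meyer [16], which remain subject to a density condition. The Remez inequality was used for phase retrieval, in a different way, in [6].

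### 1.5. Outline

Section 2 collects notation and standard facts. Section 3 proves the rank inequality and deduces a uniqueness theorem on lattices. Section 4 treats completeness of translates, and Section 5 treats STFT phase retrieval.

## 2. Preliminaries and basic definitions

### 2.1. Fourier transform and lattices

We use $\hat f(\xi)=\int f(u)e^{-2\pi i\xi\cdot u}\,du$. Lattices have full rank, and
$$
\Lambda^*=\{\gamma:\gamma\cdot\lambda\in\mathbb Z\text{ for all }\lambda\in\Lambda\}.
$$

A subgroup of $\mathbb R^m$ is dense if and only if no $s\neq0$ has integer scalar product with all its elements. This gives the stated characterization of $h_j=\infty$. If $\Lambda=M\mathbb Z^{m+n}$ does not have dense projections, then one of the two blocks of $M^{-T}k$ vanishes for some integer vector $k\ne0$. Such matrices $M$ form a null set.

Let $\Gamma=\Lambda^*$, let $D$ be a fundamental domain of $\Gamma$, and put $\operatorname{vol}(\Gamma)=|D|$. For every bounded measurable set $W$,
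$$
\int_D\#\big(\Gamma\cap(W+z)\big)\,dz=|W|. \tag{3}
$$
If $F$ is band-limited, then $(F(\lambda))_{\lambda\in\Lambda}\in\ell^2$, and Poisson's formula holds in $L^2_{\rm loc}$:
$$
\sum_{\gamma\in\Gamma}\hat F(z-\gamma)=\frac1{\operatorname{vol}(\Gamma)}\sum_{\lambda\in\Lambda}F(\lambda)e^{-2\pi i\lambda\cdot z}. \tag{4}
$$

### 2.2. Polynomials and singular values

Let $Q\subseteq\mathbb R^n$ be a closed cube and $E\subseteq Q$ a set of positive measure. The Remez inequality of Brudnyi and Ganzburg [4] states that
$$
\sup_Q|P|\le\Big(\frac{4n|Q|}{|E|}\Big)^k\sup_E|P| \tag{5}
$$
for every real polynomial $P$ of degree at most $k$. Applying it to $\operatorname{Re}(\tau P)$ with $|\tau|=1$ gives the complex case.

The inequality $|P|^2\le2\|P\|_{L^2(E)}^2/|E|$ holds on at least half of $E$. Hence (5) also gives
$$
\sup_Q|P|\le C^k\|P\|_{L^2(E)},\qquad k\ge1, \tag{6}
$$
with $C=C(Q,E)$. Throughout, $C\geq1$ may change from line to line but never depends on $k$.

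Let $\Theta$ be a linear map from a finite-dimensional Hilbert space $X$ to an infinite-dimensional one. Denote its singular values by $\sigma_1\ge\sigma_2\ge\dots$, with $\sigma_i=0$ for $i>\dim X$. We use the standard formulas
$$
\sigma_i(\Theta)=\min\{\|\Theta|_W\|:\operatorname{codim}W<i\} \tag{7}
$$
and, for $i\le\dim X$,
$$
\sigma_1(\Theta)\cdots\sigma_i(\Theta)=\max\big|\det\big(\langle\Theta v_\mu,w_\nu\rangle\big)_{\mu,\nu=1}^i\big|. \tag{8}
$$
The maximum is taken over orthonormal systems $(v_\mu)$ and $(w_\nu)$.

### 2.3. Partially entire functions

For compact $A\subseteq\mathbb R^m$, let $\mathcal A(A)$ consist of all series
$$
a(s,t)=\sum_{\nu\in\mathbb N_0^n}c_\nu(s)t^\nu,\qquad c_\nu\in L^2(A),\qquad\sum_\nu\|c_\nu\|_2R^{|\nu|}<\infty\ \text{ for all }R>0 .
$$
The coefficients are extended by zero outside $A$. The map $t\mapsto a(\cdot,t)$ is an entire $L^2$-valued function.

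Let $\operatorname{supp}a\subseteq A$ be the essential support of $\sum_\nu|c_\nu|$. After changing the coefficients on a null set, $a(s,\cdot)$ is entire for every $s$ and vanishes identically for $s\notin\operatorname{supp}a$. Every neighbourhood of a point of $\operatorname{supp}a$ contains a set of positive measure on which $a(s,\cdot)\not\equiv0$.

By Cauchy's estimates, $\mathcal A(A)$ is closed under multiplication by entire functions on $\mathbb C^{m+n}$. Translation by $(s_0,t_0)$ maps it onto $\mathcal A(A+s_0)$.

For compact $B\subseteq\mathbb R^n$, define $\mathcal B(B)$ in the same way with $s$ and $t$ interchanged. Its elements are entire in $s$, and their supports are subsets of $B$. We write $\mathcal A$ and $\mathcal B$ for the unions of these classes over all compact sets.

**Definition 2.1.** The class $\mathcal S(A,B)$ consists of the functions $F$ on $\mathbb R^{m+n}$ with $\hat F=ab$ for some $a\in\mathcal A(A)$ and $b\in\mathcal B(B)$.

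On $A\times B$, the function $|ab|$ is bounded by the tensor product of two $L^2$-functions. Hence $\mathcal S(A,B)\subseteq PW_{A\times B}$.

The real zeros of a non-zero entire function form a null set. By Fubini's theorem, $ab\ne0$ almost everywhere on $\{s:a(s,\cdot)\not\equiv0\}\times\{t:b(\cdot,t)\not\equiv0\}$. Consequently,
$$
ab=0\quad\Longrightarrow\quad a=0\ \text{ or }\ b=0. \tag{9}
$$

## 3. Abstract theory

### 3.1. An asymptotic notion of rank

Fix a non-empty bounded open set $J\subseteq\mathbb R^n$ and a closed cube $Q\supseteq J$. Let $\Pi_k$ be the space of complex polynomials of degree at most $k$ on $\mathbb R^n$, with the norm of $L^2(Q)$. Its dimension is $D_k=\binom{k+n}{n}$.

For a finite family $\psi=(\psi_j)_{j\in\Omega}$ in $L^2(J)$, define
$$
\Theta_k^\psi:\Pi_k^\Omega\to L^2(J),\qquad (P_j)_{j\in\Omega}\mapsto\sum_{j\in\Omega}P_j\psi_j .
$$
By (6),
$$
\|\Theta_k^\psi\|\le C^k\Big(\sum_j\|\psi_j\|_2^2\Big)^{1/2}. \tag{10}
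$$

**Definition 3.1.** Let $r\ge0$. The family $\psi$ has *rank at most $r$* if, for every $\rho>r$,
$$
\lim_{k\to\infty}\sigma_{\lceil\rho D_k\rceil}(\Theta_k^\psi)^{1/k}=0 .
$$

Every family has rank at most $\#\Omega$, because the domain of $\Theta_k^\psi$ has dimension $\#\Omega\cdot D_k$. We need three further properties. The first is a lower bound for triangular families.

**Lemma 3.2.** *Let $\psi$ have rank at most $r$. Suppose it contains functions $\psi_1,\dots,\psi_q$ for which there are sets $E_1,\dots,E_q\subseteq J$ of positive measure such that, almost everywhere on $E_i$,*
$$
\psi_i\ne0\qquad\text{and}\qquad\psi_l=0\ \text{ for }i<l\le q.
$$
*Then $q\le r$.*

*Proof.* After shrinking the sets, we may assume $|\psi_i|\ge c>0$ on $E_i$. Let $P_1,\dots,P_q\in\Pi_k$ and $G=\sum_{i=1}^qP_i\psi_i$. Restricting to $E_i$ gives
$$
c\|P_i\|_{L^2(E_i)}\le\|G\|_2+\sum_{l<i}\|\psi_l\|_2\sup_Q|P_l| .
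$$
By (6) and induction on $i$, we obtain $\sup_Q|P_i|\le C^k\|G\|_2$ for all $i\le q$.

Thus $\Theta_k^\psi$ is bounded below by $C^{-k}$ on a subspace of dimension $qD_k$, so $\sigma_{qD_k}(\Theta^\psi_k)\ge C^{-k}$. If $q>r$, this contradicts Definition 3.1 with $\rho=q$. ∎

The second property is that rank detects linear relations with entire coefficients.

**Lemma 3.3.** *Let $(\psi_j)_{j\in\Omega}$ have rank at most $r$. Let $\Omega'=\Omega\cup\{0\}$, where $0\notin\Omega$, and let $\psi_0\in L^2(J)$. Suppose that*
$$
\sum_{j\in\Omega'}\alpha_j\psi_j=0\quad\text{a.e. on }J,
$$
*where the $\alpha_j$ are entire and $\alpha_0\not\equiv0$. Then $(\psi_j)_{j\in\Omega'}$ has rank at most $r$.*

*Proof.* Write $\Theta_k$ and $\Theta_k'$ for the operators of the two families. Given $\rho>r$, choose $\rho'\in(r,\rho)$ and $\delta\in(0,1)$ with
$$
1-(1-\delta)^n<\rho-\rho'.
$$
Put $l=\lfloor\delta k\rfloor$, and let $q_j$ be the Taylor polynomial of $\alpha_j$ of degree $l$. Since the $\alpha_j$ are entire,
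$$
\varepsilon_k:=\max_j\sup_Q|\alpha_j-q_j|\qquad\text{satisfies}\qquad\varepsilon_k^{1/k}\to0 .
$$
In particular, the $q_j$ are bounded on $Q$ uniformly in $k$. For large $k$, the function $|q_0|$ is bounded below by a fixed positive constant on a fixed ball in $Q$. Hence (6) gives
$$
\sup_Q|Y|\le C^k\|q_0Y\|_{L^2(Q)},\qquad Y\in\Pi_{k-l}. \tag{11}
$$

Let $X\subseteq\Pi_k^{\Omega'}$ be the subspace of tuples $P$ with $P_0=q_0Y$ for some $Y\in\Pi_{k-l}$. Its codimension is $D_k-D_{k-l}$. Define
$$
L:X\to\Pi_k^\Omega,\qquad LP=(P_j-q_jY)_{j\in\Omega}.
$$
By (11), $\|L\|\le C^k$. The assumed relation gives
$$
\Theta'_kP-\Theta_kLP=Y\sum_{j\in\Omega'}q_j\psi_j=Y\sum_{j\in\Omega'}(q_j-\alpha_j)\psi_j ,
$$
and the norm of this function is at most $C^k\varepsilon_k\|P\|$.

Put $i'=\lceil\rho'D_k\rceil$. By (7), there is a subspace $W\subseteq\Pi_k^\Omega$ of codimension less than $i'$ on which $\Theta_k$ has norm $\sigma_{i'}(\Theta_k)$. The codimension of $L^{-1}(W)$ in $\Pi_k^{\Omega'}$ is less than $i'+D_k-D_{k-l}$. Since $D_{k-l}/D_k\to(1-\delta)^n$, this number is at most $\lceil\rho D_k\rceil$ for large $k$. Applying (7) again,
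$$
\sigma_{\lceil\rho D_k\rceil}(\Theta'_k)\le C^k\big(\sigma_{i'}(\Theta_k)+\varepsilon_k\big).
$$
The $k$-th root of the right-hand side tends to zero. ∎

### 3.2. Dependence on a parameter

The third property is that a rank bound propagates along a holomorphic parameter. We first prove a form of the two-constants theorem.

**Lemma 3.4.** *Let $G_k$ be entire functions on $\mathbb C^m$, and let $N_k\to\infty$ be positive integers. Assume that for every $R>0$ there is $C_R\geq 1$ with $|G_k(s)|\le C_R^{N_k}$ for all $k$ and all $\|s\|_2\le R$. If $|G_k|^{1/N_k}\to0$ pointwise on a set $E\subseteq\mathbb R^m$ of positive measure, then the same holds at every $s_0\in\mathbb R^m$.*

*Proof.* By Egorov's theorem, we may assume that $E$ is bounded and that the convergence on $E$ is uniform. Choose a cube $Q_0\supseteq E\cup\{s_0\}$, and let $r_0=\max_{Q_0}\|s\|_2$. Put $C_0=4m|Q_0|/|E|$ and $R=2C_0r_0$.

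Fix $M\in\mathbb N$, and let $P_k$ be the Taylor polynomial of $G_k$ at the origin of degree $MN_k$. By Cauchy's estimates on complex lines, the homogeneous term of degree $j$ is bounded on $Q_0$ by $C_R^{N_k}(2C_0)^{-j}$. Therefore
$$
\sup_{Q_0}|G_k-P_k|\le C_R^{N_k}(2C_0)^{-MN_k}.
$$
Applying (5) to $P_k$ yields
$$
|G_k(s_0)|\le C_0^{MN_k}\sup_E|G_k|+2\,(2^{-M}C_R)^{N_k}.
$$
Hence $\limsup_k|G_k(s_0)|^{1/N_k}\le2^{-M}C_R$. Since $R$ does not depend on $M$, we may let $M\to\infty$. ∎

**Lemma 3.5.** *Let $(b_j)_{j\in\Omega}$ be a finite family in $\mathcal B$. If the family $(b_j(s,\cdot)|_J)_{j\in\Omega}$ has rank at most $r$ for all $s$ in a set $E\subseteq\mathbb R^m$ of positive measure, then it has rank at most $r$ for every $s\in\mathbb R^m$.*

*Proof.* Let $\Theta_k(s)$ be the associated operator. It is an entire function of $s\in\mathbb C^m$. Fix $s_0\in\mathbb R^m$ and $\rho>\rho'>r$. We may assume $\rho\le\#\Omega$. Put
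$$
i=\lceil\rho D_k\rceil,\qquad i'=\lceil\rho'D_k\rceil,\qquad N_k=ki.
$$

For each $k$, choose orthonormal systems that attain the maximum in (8) for $\Theta_k(s_0)$, and set
$$
G_k(s)=\det\big(\langle\Theta_k(s)v_\mu,w_\nu\rangle\big)_{\mu,\nu=1}^i .
$$
These functions are entire. By (8) and (10), they satisfy the growth assumption of Lemma 3.4. For $s\in E$, the same two formulas give
$$
|G_k(s)|^{1/N_k}\le C\,\Big(\sigma_{i'}(\Theta_k(s))^{1/k}\Big)^{1-i'/i}\longrightarrow0,
$$
because $1-i'/i\to1-\rho'/\rho>0$. Lemma 3.4 now shows that
$$
\sigma_i(\Theta_k(s_0))^{1/k}\le|G_k(s_0)|^{1/N_k}\longrightarrow0 .\qquad∎
$$

### 3.3. The rank inequality

We call $a_1,\dots,a_p\in\mathcal A$ *triangular over* $I\subseteq\mathbb R^m$ if there are sets $E_1,\dots,E_p\subseteq I$ of positive measure such that, for all $s\in E_i$,
$$
a_i(s,\cdot)\not\equiv0\qquad\text{and}\qquad a_l(s,\cdot)\equiv0\ \text{ for }i<l\le p .
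$$
Triangularity over $J\subseteq\mathbb R^n$ for elements of $\mathcal B$ is defined symmetrically.

**Theorem 3.6.** *Let $I\subseteq\mathbb R^m$ and $J\subseteq\mathbb R^n$ be non-empty bounded open sets. Let $(a_j)_{j\in\Omega}$ and $(b_j)_{j\in\Omega}$ be finite families in $\mathcal A$ and $\mathcal B$ such that*
$$
\sum_{j\in\Omega}a_j(s,t)b_j(s,t)=0\quad\text{for a.e. }(s,t)\in I\times J .
$$
*Suppose that $p$ of the $a_j$, in some order, are triangular over $I$, and that $q$ of the $b_j$, in some order, are triangular over $J$. Then $p+q\le\#\Omega$.*

*Proof.* Let $a_{j_1},\dots,a_{j_p}$ be triangular, with sets $E_1,\dots,E_p$. Put
$$
r=\#\Omega-p,\qquad\Omega_i=\Omega\setminus\{j_{i+1},\dots,j_p\}\quad(0\le i\le p).
$$
We claim that $(b_j(s,\cdot)|_J)_{j\in\Omega_i}$ has rank at most $r$ for every $s\in\mathbb R^m$ and every $i$.

For $i=0$ this holds because $\#\Omega_0=r$. Assume it for $i-1$. By Fubini's theorem and triangularity, almost every $s\in E_i$ satisfies
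$$
\sum_{j\in\Omega_i}a_j(s,\cdot)\,b_j(s,\cdot)=0\quad\text{a.e. on }J .
$$
The coefficients $a_j(s,\cdot)$ are entire, and $a_{j_i}(s,\cdot)\not\equiv0$. Lemma 3.3 gives the claim for these $s$, and Lemma 3.5 extends it to all $s\in\mathbb R^m$. This completes the induction. In particular, the full family has rank at most $r$ for every $s$.

Now let $b_{k_1},\dots,b_{k_q}$ be triangular, with sets $E'_1,\dots,E'_q\subseteq J$. For $t\in E'_i$, the entire function $b_{k_i}(\cdot,t)$ is non-zero almost everywhere on $\mathbb R^m$. By Fubini's theorem, there is an $s\in\mathbb R^m$ such that $b_{k_i}(s,\cdot)\ne0$ almost everywhere on $E_i'$ for every $i$. Also, $b_{k_l}(s,\cdot)=0$ on $E_i'$ for $l>i$. Lemma 3.2, applied at this $s$, gives $q\le r$. ∎

### 3.4. Uniqueness on lattices

**Theorem 3.7.** *Let $A\subseteq\mathbb R^m$ and $B\subseteq\mathbb R^n$ be compact, let $F\in\mathcal S(A,B)$, and let $\Lambda\subseteq\mathbb R^m\times\mathbb R^n$ be a lattice. Each of the following assumptions implies $F=0$:*

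i) *$F$ vanishes on $\Lambda$, and*
$$
\Big(1-\frac{\Delta(A)}{h_1}\Big)_+^m+\Big(1-\frac{\Delta(B)}{h_2}\Big)_+^n>1; \tag{12}
$$

ii) *$\Lambda$ has dense projections, and $F$ vanishes on $\Lambda_R$ for some $R\ge0$.*

*Proof.* Write $\hat F=ab$, and suppose that $a\ne0$ and $b\ne0$. Put $\Gamma=\Lambda^*$. For $\gamma=(\gamma_1,\gamma_2)\in\Gamma$, let $a_\gamma=a(\cdot-\gamma)$ and $b_\gamma=b(\cdot-\gamma)$.

**Step 1: Normalization.** Since $\Gamma$ is countable, there is $\theta_1\in\mathbb R^m$ with $\theta_1\cdot\gamma_1\ne0$ whenever $\gamma\in\Gamma$ and $\gamma_1\ne0$. Choose $\theta_2\in\mathbb R^n$ in the same way.

Translating $ab$ multiplies $F$ by a character and does not change its zeros. We may therefore assume that
$$
0\in\operatorname{supp}a\subseteq\{\theta_1\cdot s\ge0\},\qquad
0\in\operatorname{supp}b\subseteq\{\theta_2\cdot t\ge0\}. \tag{13}
$$

Under either assumption, $h_1>\Delta(A)$ and $h_2>\Delta(B)$. Let $u\in(\Delta(A),h_1)$ and $v\in(\Delta(B),h_2)$. Let $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$ be open axis-parallel cubes of side lengths $u$ and $v$. There are open cubes $I$ and $J$, of side lengths $u-\Delta(A)$ and $v-\Delta(B)$, with
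$$
I-\operatorname{supp}a\subseteq U,\qquad J-\operatorname{supp}b\subseteq V.
$$
By (13), $I\subseteq U$ and $J\subseteq V$. Put $\Omega=\Gamma\cap(U\times V)$. If $\gamma\notin\Omega$, then $a_\gamma b_\gamma$ vanishes on $I\times J$.

**Step 2: Triangular subfamilies.** Distinct points of $\Gamma\cap(I\times V)$ have distinct first components. Otherwise their difference would be a vector $(0,t)\in\Gamma$ with $0<\|t\|_\infty<v<h_2$. We can thus list them as $\gamma^{(1)},\dots,\gamma^{(p)}$ so that $\theta_1\cdot\gamma_1^{(i)}$ is strictly increasing.

By (13), the point $\gamma_1^{(i)}\in I$ belongs to the support of $a_{\gamma^{(i)}}$, and it has a neighbourhood that misses the support of $a_{\gamma^{(l)}}$ for all $l>i$. Hence these $p$ functions are triangular over $I$. By symmetry, the functions $b_\gamma$ with $\gamma\in\Gamma\cap(U\times J)$ can be ordered so that they are triangular over $J$.

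**Step 3: Proof of i).** By (4), $\sum_{\gamma\in\Omega}a_\gamma b_\gamma=0$ almost everywhere on $I\times J$. Theorem 3.6 gives
$$
\#\big(\Gamma\cap(I\times V)\big)+\#\big(\Gamma\cap(U\times J)\big)\le\#\big(\Gamma\cap(U\times V)\big). \tag{14}
$$
The same inequality holds when all three boxes are shifted by a common vector. Integrating over the shifts and using (3), we get $|I||V|+|U||J|\le|U||V|$. This means
$$
\Big(1-\frac{\Delta(A)}u\Big)^m+\Big(1-\frac{\Delta(B)}v\Big)^n\le1 .
$$
Letting $u\to h_1$ and $v\to h_2$ contradicts (12).

**Step 4: Proof of ii).** Put $c_\lambda=F(\lambda)/\operatorname{vol}(\Gamma)$. Split the right-hand side of (4) as $\Phi_1+\Phi_2$, where $\Phi_1$ contains the terms with $\|p_2\lambda\|_\infty\le R$. Every non-zero term of $\Phi_2$ then has $\|p_1\lambda\|_\infty\le R$. Expanding in $t$ gives
$$
\Phi_1(s,t)=\sum_\nu\frac{t^\nu}{\nu!}\sum_{\|p_2\lambda\|_\infty\le R}c_\lambda(-2\pi i\,p_2\lambda)^\nu e^{-2\pi i\,p_1\lambda\cdot s}. \tag{15}
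$$

To justify this, note that the number of $\lambda$ with $\|p_2\lambda\|_\infty\le R$ and $p_1\lambda$ in a given unit cube is uniformly bounded. The exponentials in (15) therefore form a Bessel sequence in $L^2(\overline I)$, and the coefficient of $t^\nu$ has norm at most $C(2\pi R)^{|\nu|}\|c\|_{\ell^2}/\nu!$. Identity (15) is clear for finitely supported $c$, and both sides depend continuously on $c\in\ell^2$ as elements of $L^2(I\times J)$.

Thus $\Phi_1$ agrees almost everywhere on $I\times J$ with an element of $\mathcal A(\overline I)$. Likewise, $\Phi_2$ agrees there with an element of $\mathcal B(\overline J)$. We apply Theorem 3.6 to the relation
$$
\sum_{\gamma\in\Omega}a_\gamma b_\gamma-\Phi_1\,\mathbf 1_{\overline J}(t)-\mathbf 1_{\overline I}(s)\,\Phi_2=0 ,
$$
which has $\#\Omega+2$ terms. This gives (14) with $2$ added on the right. Integration over the shifts yields
$$
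\Big(1-\frac{\Delta(A)}u\Big)^m+\Big(1-\frac{\Delta(B)}v\Big)^n\le1+\frac{2\operatorname{vol}(\Gamma)}{u^mv^n}.
$$
Since $h_1=h_2=\infty$, we may let $u,v\to\infty$, and we reach the contradiction $2\le1$. ∎

For planar lattices with discrete projections, placing the boxes optimally gives an exact result.

**Proposition 3.8.** *Let $\Lambda,A,B$ be as in Theorem 1.6. If (2) holds, then no non-zero $F\in\mathcal S(A,B)$ vanishes on $\Lambda$. If (2) fails, then there are non-zero $\varphi_1\in PW_A$ and $\varphi_2\in PW_B$ such that $\varphi_1\otimes\varphi_2$ vanishes on $\Lambda$.*

*Proof.* By scaling, assume $\alpha=\beta=1$. The lattice contains a point $(1,c)$, and it meets the second axis in $\{0\}\times N\mathbb Z$. Hence
$$
\Lambda=\{(j,k)\in\mathbb Z^2:k\equiv cj\bmod N\},\qquad\Gamma=\Lambda^*=\mathbb Z^2+\mathbb Z\,(-c/N,\,1/N).
$$
Since $p_2\Lambda=\mathbb Z$, the integers $c$ and $N$ are coprime. So $\Omega=\Gamma\cap[0,1)^2$ has $N$ points, and each coordinate takes each of the values $0,\frac1N,\dots,\frac{N-1}N$ exactly once on $\Omega$. Put $M_1=\lceil N|A|\rceil$ and $M_2=\lceil N|B|\rceil$.

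Suppose that $M_1+M_2\le N+1$, and that $F$ vanishes on $\Lambda$ with $\hat F=ab\neq0$. After a translation,
$$
0\in\operatorname{supp}a\subseteq[0,M_1/N],\qquad 0\in\operatorname{supp}b\subseteq[0,M_2/N].
$$
Let $I=(\frac{M_1-1}N,1)$ and $J=(\frac{M_2-1}N,1)$. Only the translates with $\gamma\in\Omega$ contribute to (4) on $I\times J$.

The $N-M_1+1$ functions $a_\gamma$ with $\gamma\in\Omega$ and $\gamma_1\ge\frac{M_1-1}N$, ordered by $\gamma_1$, are triangular over $I$. The required sets can be chosen inside the intervals $(\gamma_1,\gamma_1+\frac1N)$. In the same way, $N-M_2+1$ of the $b_\gamma$ are triangular over $J$. Theorem 3.6 gives $2N-M_1-M_2+2\le N$, a contradiction.

Now suppose that $M_1+M_2\ge N+2$. Choose integers $r_1,r_2\ge0$ with $r_1+r_2=N$ and $r_j\le M_j-1$. Then $r_1/N<|A|$ and $r_2/N<|B|$. Set
$$
\varphi_1(x)=\chi_1(x)\prod_{j=0}^{r_1-1}\sin\frac{\pi(x-j)}N,\qquad
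\varphi_2(y)=\chi_2(y)\prod_{j=r_1}^{N-1}\sin\frac{\pi(y-cj)}N .
$$
Here $\chi_1,\chi_2$ are non-zero band-limited functions whose spectra lie in sufficiently small neighbourhoods of the midpoints of $A$ and $B$. Then $\varphi_1\in PW_A$ and $\varphi_2\in PW_B$. At each point of $\Lambda$, one of the two factors vanishes. ∎

## 4. Completeness of lattice translates

**Theorem 4.1.** *Let $A,B$ be compact, and let $\Lambda$ be a lattice on which no non-zero element of $\mathcal S(A,B)$ vanishes. This holds, for instance, under (12). Then $\mathfrak T(\varphi,\Lambda)$ is complete in $C(K)$ for every non-zero $\varphi\in\mathcal S(A,B)$ and every compact $K\subseteq\mathbb R^{m+n}$.*

*Proof.* We argue by duality, as in [12, Section 3.3]. By the theorems of Hahn–Banach and Riesz, it suffices to show that a complex measure $\mu$ on $K$ which annihilates $\mathfrak T(\varphi,\Lambda)$ is zero.

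The function $F(z)=\int\varphi(z+y)\,d\mu(y)$ vanishes on $-\Lambda=\Lambda$. Its Fourier transform is $G\hat\varphi$, where $G(w)=\int e^{2\pi iw\cdot y}\,d\mu(y)$ is entire. If $\hat\varphi=ab$, then $Ga\in\mathcal A(A)$, so $F\in\mathcal S(A,B)$. Hence $F=0$.

It follows that $G$ vanishes almost everywhere on the set $\{\hat\varphi\ne0\}$, which has positive measure. Therefore $G=0$ and $\mu=0$. ∎

*Proof of Theorem 1.5.* If $\varphi_1\in PW_A$ and $\varphi_2\in PW_B$, then $\varphi_1\otimes\varphi_2\in\mathcal S(A,B)$. When $\Lambda$ has dense projections, (12) holds for all $A$ and $B$, and Theorem 4.1 gives ii).

Conversely, suppose that $p_1\Lambda$ is not dense. Take $(s_0,0)\in\Lambda^*$ with $s_0\ne0$, and put $\varphi_1(x)=\chi(x)\sin(2\pi s_0\cdot x)$ with $0\ne\chi\in PW(\mathbb R^m)$. Every element of $\mathfrak T(\varphi_1\otimes\varphi_2,\Lambda)$ vanishes at the origin, so completeness fails whenever $0\in K$. The case of $p_2\Lambda$ is symmetric. ∎

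*Proof of Theorem 1.6.* If (2) holds, combine Proposition 3.8 with Theorem 4.1. If (2) fails, Proposition 3.8 provides a generator all of whose $\Lambda$-translates vanish at the origin. ∎

## 5. Band-limited window functions

### 5.1. Factorization of the spectrogram

The next lemma is the classical ambiguity function relation, written for operators. It shows that spectrograms belong to the class $\mathcal S$.

**Lemma 5.1.** *Let $K,K'\subseteq\mathbb R^d$ be compact, let $0\ne g\in PW_{K'}$, and let $H$ have kernel $\kappa\in L^2(K\times K)$. Then $F(z)=\langle H\pi(z)g,\pi(z)g\rangle$ belongs to $\mathcal S(K'-K',K-K)$. Moreover, $F=0$ only if $H=0$.*

*Proof.* Define
$$
a(s,t)=\int\hat g(\eta)\overline{\hat g(\eta+s)}\,e^{2\pi i\eta\cdot t}\,d\eta,\qquad
b(s,t)=\int\kappa(u,u+t)\,e^{-2\pi iu\cdot s}\,du .
$$
Expand the exponential in $b$. The coefficient of $s^\nu$ is supported in $K-K$. By Cauchy–Schwarz, its $L^2$-norm is at most
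$$
|K|^{1/2}\|\kappa\|_2\,\frac{(2\pi\max_K\|u\|_\infty)^{|\nu|}}{\nu!}.
$$
Thus $b\in\mathcal B(K-K)$. In the same way, $a\in\mathcal A(K'-K')$.

Fourier inversion gives $g(v+t)\overline{g(v)}=\int a(s,t)e^{-2\pi iv\cdot s}\,ds$. By Fubini's theorem,
$$
\begin{aligned}
F(x,\omega)&=\iint\kappa(u,u+t)\,g(u+t-x)\overline{g(u-x)}\,e^{2\pi i\omega\cdot t}\,du\,dt\\
&=\iint a(s,t)b(s,t)\,e^{2\pi i(x\cdot s+\omega\cdot t)}\,ds\,dt .
\end{aligned}
$$
Hence $\hat F=ab$.

The function $a$ is continuous and $a(0,0)=\|g\|_2^2>0$. If $F=0$, then $b=0$ by (9). Uniqueness of the Fourier transform in the variable $u$ then gives $\kappa=0$. ∎

### 5.2. Implications for sampled STFT phase retrieval

For $f_1,f_2\in L^2(K)$, the operator $H$ with kernel $f_1(u)\overline{f_1(u')}-f_2(u)\overline{f_2(u')}$ satisfies
$$
\langle H\pi(z)g,\pi(z)g\rangle=|V_gf_1(z)|^2-|V_gf_2(z)|^2. \tag{16}
$$
It vanishes exactly when $f_1$ and $f_2$ agree up to a global phase.

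*Proof of Theorem 1.3.* We have $\Delta(K-K)=2\Delta(K)$, and likewise for $K'$. So (1) is condition (12) for $A=K'-K'$ and $B=K-K$. Lemma 5.1 and Theorem 3.7 i) give $H=0$. The last assertion follows from (16). ∎

*Proof of Corollary 1.4.* Here $h_1=1/\alpha$ and $h_2=1/\beta$. By Bernoulli's inequality, the left-hand side of (1) is at least $2-2d(\alpha\Delta(K')+\beta\Delta(K))>1$. ∎

In dimension one, we may use Proposition 3.8 in place of Theorem 3.7. This gives the following refinement.

**Corollary 5.2.** *Let $\Lambda,\alpha,\beta,N$ be as in Theorem 1.6. Let $K,K'$ be compact intervals of positive length, and let $0\ne g\in PW_{K'}$. If*
$$
\lceil2N\alpha|K'|\rceil+\lceil2N\beta|K|\rceil\le N+1,
$$
*then $(g,\Lambda)$ does phase retrieval on $L^2(K)$.*

For $N=1$ this is the Nyquist condition $2\alpha|K'|\le1$, $2\beta|K|\le1$.

### 5.3. Characterization by dense projections

The converse in Theorem 1.2 rests on the following example, a variant of classical zero flipping [1].

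**Proposition 5.3.** *Let $\Lambda\subseteq\mathbb R^{2d}$ be a lattice such that $p_2\Lambda$ is not dense. Then there is a non-zero $g\in PW(\mathbb R^d)$ for which $(g,\Lambda)$ does not do phase retrieval on $L^2_c(\mathbb R^d)$.*

*Proof.* We first work on the line. Let $\hat g=\mathbf 1_{[0,1]}$, so that
$$
V_gf(x,\omega)=\int_\omega^{\omega+1}\hat f(\eta)e^{2\pi ix(\eta-\omega)}\,d\eta .
$$
Put $w=\mathbf 1_{[0,1]}-\mathbf 1_{[1,2]}$ and $f_\pm(u)=(u\pm i)w(u)$. Then $\hat w$ vanishes on $\mathbb Z$, and $\hat f_\pm=\frac i{2\pi}\hat w'\pm i\hat w$. For $\omega\in\mathbb Z$, integration by parts has no boundary terms and gives
$$
V_gf_\pm(x,\omega)=(x\pm i)V_gw(x,\omega).
$$
Thus $|V_gf_+|=|V_gf_-|$ on $\mathbb R\times\mathbb Z$, although $f_+$ and $f_-$ are linearly independent.

For $d>1$, take the tensor product of $g$ with a non-zero band-limited function, and of $f_\pm$ with a common non-zero compactly supported function. The two spectrograms then agree whenever $\omega_1\in\mathbb Z$.

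Since $p_2\Lambda$ is not dense, there is $y\ne0$ with $y\cdot\omega\in\mathbb Z$ for all $(x,\omega)\in\Lambda$. Choose $M\in\mathrm{GL}(d,\mathbb R)$ with $My=e_1$. We have
$$
V_{g\circ M}(f\circ M)(x,\omega)=|\det M|^{-1}V_gf(Mx,M^{-T}\omega),
$$
and the first coordinate of $M^{-T}\omega$ is $y\cdot\omega$. The window $g\circ M$ and the signals $f_\pm\circ M$ give the required example. ∎

*Proof of Theorem 1.2.* Let $\Lambda$ have dense projections, and let $0\ne g\in PW(\mathbb R^d)$. Suppose that $f_1,f_2\in L^2_c(\mathbb R^d)$ have equal spectrograms on $\Lambda_R$. Choose a compact set $K$ containing both supports. By Lemma 5.1 and Theorem 3.7 ii), the operator in (16) is zero. This proves i), both for $\Lambda_R$ and for $\Lambda$.

Recall that $|V_gf(x,\omega)|=|V_{\hat g}\hat f(\omega,-x)|$ [13, Chapter 3]. The Fourier transform exchanges $L^2_c(\mathbb R^d)$ and $PW(\mathbb R^d)$. Hence ii) for $\Lambda$ is equivalent to i) for
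$$
\Lambda'=\{(\omega,-x):(x,\omega)\in\Lambda\},
$$
and the same holds for $\Lambda_R$ and $\Lambda'_R$. Since $\Lambda'$ also has dense projections, ii) follows.

Conversely, suppose that $\Lambda$ satisfies i) and ii). Proposition 5.3, applied to $\Lambda$ and to $\Lambda'$, shows that $p_2\Lambda$ and $p_2\Lambda'=p_1\Lambda$ are dense. ∎

**Example 5.4** (Airy disk). The Airy disk is the square of the Fourier transform of the indicator function of a disk in $\mathbb R^2$ [3, Section 8.5.2]. It is non-zero and band-limited. By Theorem 1.2, each lattice in $\mathbb R^4$ with dense projections does phase retrieval on $L^2_c(\mathbb R^2)$ with this window, for every aperture radius. This remains true if all frequencies in a bounded set are lost, as happens behind a beam stop.

**Remark 5.5** (The hypotheses of Theorem 1.2). In i), the restriction on the signals cannot simply be omitted, by [10].

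Neither can the restriction on the window. If $\Lambda$ has density less than one, then no Gabor system over $\Lambda$ is complete in $L^2(\mathbb R^d)$ [15]. For each $f\neq0$ there is therefore a window $0\ne g\in L^2(\mathbb R^d)$ with $V_gf=0$ on $\Lambda$.

Finally, Proposition 5.3 shows that i) by itself forces the frequency projection to be dense. We do not know whether i) by itself also forces the time projection to be dense.

## References

[1] Akutowicz, E. J. On the determination of the phase of a Fourier integral, I. *Trans. Amer. Math. Soc.* 83 (1956), 179–192.

[2] Alaifari, R., and Wellershoff, M. Uniqueness of STFT phase retrieval for bandlimited functions. *Appl. Comput. Harmon. Anal.* 50 (2021), 34–48.

[3] Born, M., and Wolf, E. *Principles of Optics*, 7th ed. Cambridge University Press, 1999.

[4] Brudnyi, Yu. A., and Ganzburg, M. I. On an extremal problem for polynomials in n variables. *Math. USSR-Izv.* 7 (1973), 345–356.

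[5] Cahill, J., Casazza, P. G., and Daubechies, I. Phase retrieval in infinite-dimensional Hilbert spaces. *Trans. Amer. Math. Soc. Ser. B* 3 (2016), 63–76.

[6] de Dios Pont, J., Greilhuber, J., Liehr, L., and Taylor, M. A. Phase retrieval from a uniformly discrete point set. arXiv:2609.28341 (2026).

[7] Edo, T. B., Batey, D. J., Maiden, A. M., et al. Sampling in x-ray ptychography. *Phys. Rev. A* 87 (2013), 053850.

[8] Gonchar, A. A. A local condition of single-valuedness of analytic functions. *Math. USSR-Sb.* 18 (1972), 151–167.

[9] Grohs, P., and Liehr, L. Injectivity of Gabor phase retrieval from lattice measurements. *Appl. Comput. Harmon. Anal.* 62 (2023), 173–193.

[10] Grohs, P., and Liehr, L. On foundational discretization barriers in STFT phase retrieval. *J. Fourier Anal. Appl.* 28 (2022), no. 39.

[11] Grohs, P., Liehr, L., and Rathmair, M. Multi-window STFT phase retrieval: lattice uniqueness. *J. Funct. Anal.* 288 (2025), 110733.

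[12] Grohs, P., Liehr, L., and Shafkulovska, I. From completeness of discrete translates to phaseless sampling of the short-time Fourier transform. arXiv:2211.05687. Theorem numbers refer to the version of November 2022.

[13] Gröchenig, K. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[14] Heil, C., Ramanathan, J., and Topiwala, P. Linear independence of time-frequency translates. *Proc. Amer. Math. Soc.* 124 (1996), 2787–2795.

[15] Heil, C. History and evolution of the density theorem for Gabor frames. *J. Fourier Anal. Appl.* 13 (2007), 113–166.

[16] Matei, B., and Meyer, Y. Simple quasicrystals are sets of stable sampling. *Complex Var. Elliptic Equ.* 55 (2010), 947–964.

[17] Sadullaev, A. A criterion for rapid rational approximation in $\mathbb C^n$. *Math. USSR-Sb.* 53 (1986), 271–281.

[18] Skrettingland, E. Quantum harmonic analysis on lattices and Gabor multipliers. *J. Fourier Anal. Appl.* 26 (2020), no. 48.

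[19] Sun, W., and Zhou, M. Sampling density for multi-window STFT phase retrieval. arXiv:2611.04877 (2026).

[20] Zalik, R. A. On approximation by shifts and a theorem of Wiener. *Trans. Amer. Math. Soc.* 243 (1978), 299–308.
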